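# SiFT: Sharp rates and a logarithmic floor for within-cohort transfer learning in sparse Gaussian regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Paired microbiome-metabolome studies measure many metabolites on few subjects. Within-cohort transfer learning tries to make up for the shortage of subjects by borrowing from auxiliary metabolites that are jointly informative for a target. We determine how far this can go. Suppose that the target coefficient vector is the average of $J$ auxiliary vectors, each $s$-sparse, and that all metabolites are regressed on the same $p$ microbes in the same $n$ subjects. Assume Gaussian covariates with a known, well-conditioned covariance, independent Gaussian errors with known variance $\sigma^2$, $p\ge n^{1+\gamma}$ for a fixed $\gamma>0$, and $s\log^{10}(pJ)\le n$. We prove that the minimax squared error is, up to constants,

$$\sigma^2\left\{\frac{s\log p}{nJ}+\frac sn\sqrt{\frac{\log p}{J}}+\frac{s^2}{n^2\log(e+Js^2/n^2)}\right\}.$$

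Up to roughly $(n/s)^2$ metabolites, one cohort is as useful as a separate cohort for every metabolite. Beyond that point its error decreases only logarithmically in $J$, whereas separate cohorts continue to give polynomial gains. The lower bound holds for every design with normalized columns. The upper bound is attained in polynomial time by a new estimator, Sine-Filtered Transfer (SiFT). Under the same conditions, we obtain sharp rates for a single coefficient when $s\ge2$, and for unknown weights in a subspace of dimension at most $n/8$.

## 1 Introduction

Paired microbiome-metabolome studies aim to find the microbes that drive each gut metabolite. Subjects are expensive, so the microbes usually outnumber them. Once a sample has been collected, however, a single assay can measure many metabolites. It is natural to ask whether additional metabolites can stand in for additional subjects.

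Li et al. (2025) proposed CoMMiT for this purpose. They regress every metabolite on the microbes and assume that the target coefficient vector is close to a linear combination of $J$ sparse auxiliary vectors. No auxiliary vector has to resemble the target, and the target itself may be dense. All measurements come from one cohort, which avoids the heterogeneity of external studies.

Their theory leaves the value of this strategy open. Their error bound contains the term $Js\log p/n$, which is the Lasso rate for a $Js$-sparse target with no auxiliary data. They also remark that the faster rates of ordinary transfer learning are out of reach within one cohort, because no subjects are added. This raises two questions. How much can a fixed cohort gain from more metabolites? And what is lost by measuring them on the same subjects?

We answer both questions in a Gaussian version of their model. Over a long range of $J$, sharing subjects costs only a constant factor. After that range, the null space of the shared design creates an error floor, and lowering this floor by a given factor takes exponentially many metabolites.

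### 1.1 Related Work

Transfer learning for sparse regression usually relies on independent source samples whose coefficients are individually close to the target (Li, Cai and Li, 2022; Tian and Feng, 2023). Lim and Kolar (2026) treat multi-output regression in such a setting. Lin et al. (2024) use a linear-span assumption like that of CoMMiT, with independent source samples. Their upper bound adds the errors of the individual sources. Multi-response methods exploit overlapping supports to recover a whole coefficient matrix (Obozinski et al., 2011; Jalali et al., 2011). We assume nothing about overlap and estimate a linear combination of the columns.

Averages of de-biased Lasso estimators (Zhang and Zhang, 2014) over independent samples were studied by Lee et al. (2017) and Battey et al. (2018). Sparse linear functionals in sequence models were studied by Collier et al. (2017) and Collier and Dalalyan (2019). These settings have no shared null space. Ben-Haim and Eldar (2010) showed that an underdetermined design obstructs unbiased estimation of sparse vectors. Our floor can be viewed as a quantitative counterpart. Candès and Davenport (2013) gave a lower bound for one sparse regression that holds for every design. Cai and Yuan (2011) found a different gap between common and independent designs in functional data.

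Several of our tools come from other problems. The cosine statistic that we use for screening is of the type introduced by Jin (2008) and used by Carpentier and Verzelen (2019). Logarithmic rates similar to our floor arise in estimating an empirical null distribution (Cai and Jin, 2010; Kotekal and Gao, 2024). In our problem, a null direction of the design plays the part of the unknown null location. The lower bound uses moment matching in the tradition of Lepski et al. (1999) and Cai and Low (2011). Isolating one column of a Gaussian design is a familiar device in de-biasing (Javanmard and Montanari, 2018).

### 1.2 Contributions

The main contribution is the rate in the abstract, including all its logarithms, under the conditions stated there. To our knowledge, the floor in its last term has not been identified before. The lower bound for this term needs only Gaussian errors, normalized columns, $s\le n\le p/2$ and $J\gtrsim(n/s)^2$ (Theorem 2.2). Hence no choice of subjects with such a design removes it.

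The upper bound comes from an estimator of the auxiliary coefficient matrix that does not use the weights and applies to every fixed weight vector (Theorem 2.1). It can therefore replace the separate Lasso fits in the first step of CoMMiT. Under our Gaussian assumptions, it gives rate-optimal inference for one coefficient when the weights are known (Theorem 2.3). It also gives rate-optimal estimation with up to $n/8$ unknown weight parameters and an $\ell_1$-bounded remainder (Theorem 2.4). Theorem 3.1 shows that the floor disappears when each metabolite has its own cohort. The paper is theoretical and contains no data analysis.

### 1.3 Notation

Bold lowercase and uppercase letters denote vectors and matrices. We write $\|\cdot\|$ for the Euclidean or operator norm, $\mathbf e_l$ for the $l$-th unit vector, $I(\cdot)$ for an indicator, and $a\wedge b=\min(a,b)$. The columns of $\mathbf X$ indexed by $S$ form $\mathbf X_S$. Constants $c,C>0$ depend only on the constants $\kappa,\gamma,D$ introduced below. We call $r$ the *minimax rate* if some estimator has squared error $O_p(r)$ uniformly over the parameter space, and every estimator has squared error at least $cr$ with probability at least $c$ at some parameter.

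## 2 Method

### 2.1 The model

For subjects $i=1,\dots,n$, we observe microbial covariates $\mathbf x_i\in\mathbb R^p$ and metabolites

$$y_i^{(j)}=\mathbf x_i^\top\boldsymbol\beta^{(j)}+\varepsilon_i^{(j)},\qquad j=0,1,\dots,J,$$

where $j=0$ is the target. Let $\mathbf B=(\boldsymbol\beta^{(1)},\dots,\boldsymbol\beta^{(J)})$. The similarity assumption of Li et al. (2025) is

$$\boldsymbol\beta^{(0)}=\mathbf B\boldsymbol\alpha+\mathbf w,\qquad \|\mathbf w\|_1\le h. \tag{1}$$

Except in Section 2.4, we take $\boldsymbol\alpha$ to be known and $h=0$. This is the case most favorable to transfer. Our leading example is the average, $\alpha_j=1/J$. We use the following assumptions.

**A** (Sparsity). $\|\boldsymbol\beta^{(j)}\|_0\le s$ for $j=1,\dots,J$, where $1\le s\le n$ is known.

**B** (Errors). The $\varepsilon_i^{(j)}$ are independent $N(0,\sigma^2)$ variables, independent of the design $\mathbf X$, and $\sigma$ is known.

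**C** (Design). The $\mathbf x_i$ are independent $N(\mathbf 0,\boldsymbol\Sigma)$ vectors, where $\boldsymbol\Sigma$ is known and has eigenvalues in $[1/\kappa,\kappa]$.

**D** (Sample size). With $L=\log(pJ)$, we have $sL^{10}\le n\le p$, and $n$ exceeds a sufficiently large constant.

**Remark 2.1.** The results extend to errors that are correlated across metabolites with a known covariance $\boldsymbol\Gamma$ satisfying $\kappa^{-1}\sigma^2\mathbf I\preceq\boldsymbol\Gamma\preceq\sigma^2\mathbf I$. For the upper bounds, add independent noise with covariance $\sigma^2\mathbf I-\boldsymbol\Gamma$. For the lower bounds, such data can be simulated from data with independent errors of variance $\sigma^2/\kappa$.

All our rates involve

$$\mathcal R=\frac{s\log p}{nJ}+\frac sn\sqrt{\frac{\log p}{J}}+\frac{s^2}{n^2\log(e+Js^2/n^2)}. \tag{2}$$

### 2.2 The SiFT Estimation

Averaging Lasso fits is inefficient because their biases can point the same way. Averaging de-biased fits removes this bias, but each coordinate then receives interference from the estimation errors in the other coordinates. The interference passes through the common design, so it does not average out either. SiFT applies a nonlinear filter that removes it to first order.

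Divide the outcomes by $\sigma$, and rescale the covariates so that $\boldsymbol\Omega=\boldsymbol\Sigma^{-1}$ has unit diagonal. We undo both changes at the end. Put

$$m=\lfloor n/20\rfloor,\quad \omega^2=\log\Big(e+\frac{s\sqrt J}{n}\Big),\quad \delta=\frac LJ+\sqrt{\frac LJ}+\frac{s}{n\omega^2},\quad N=\lceil s/\delta\rceil,\quad k=N\wedge m.$$

Let $\mathcal G=\{2^{-i}:0\le i\le\lceil\log_2(pJ)\rceil\}$. We work with $\boldsymbol\theta_j=\sqrt m\,\boldsymbol\beta^{(j)}$, whose entries are $\theta_{lj}$. The procedure has three ingredients.

*Removal.* To remove a set $S$ with $|S|\le m$ from a sample of $2m$ subjects, multiply the data by $\mathbf Q^\top$. Here $\mathbf Q$ is a function of $\mathbf X_S$ with $m$ orthonormal columns orthogonal to $\mathbf X_S$. Let $\mathcal P=S^c$. The population residuals of $\mathbf X_{\mathcal P}$ on $\mathbf X_S$ are Gaussian and independent of $\mathbf X_S$. We therefore obtain $m$ independent observations from the model with covariates $\mathcal P$, unchanged coefficients on $\mathcal P$, and precision matrix $\boldsymbol\Omega_{\mathcal{PP}}$.

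*Scores.* Given pilot estimates $\check{\boldsymbol\theta}_j$ and $m$ observations with covariates $\mathcal P$, let $\mathbf z_l=\mathbf X\boldsymbol\Omega_{\mathcal{PP}}\mathbf e_l$ and

$$Z_{lj}=\check\theta_{lj}+\frac{\mathbf z_l^\top\big(\mathbf y^{(j)}-\mathbf X\check{\boldsymbol\theta}_{j,\mathcal P}/\sqrt m\big)}{\|\mathbf z_l\|},\qquad l\in\mathcal P.$$

*Filters.* For a frequency $\nu>0$, define

$$g_\nu(z)=z-e^{\nu^2/2}\,\frac{\sin\nu z}{\nu},\qquad \chi_\nu(z)=1-\int_0^1e^{\nu^2t^2/2}\cos(\nu tz)\,dt.$$

If $Z\sim N(a,1)$, then

$$\mathbb E g_\nu(Z)=a-\frac{\sin\nu a}{\nu},\qquad \mathbb E\chi_\nu(Z)=\psi(\nu a),\qquad \psi(t):=1-\frac{\sin t}{t}\asymp t^2\wedge1. \tag{3}$$

Thus $g_\nu$ has bias at most $1/\nu$, and its mean has zero slope at the origin. We call $\widehat q_l(\nu)=J^{-1}\sum_j\chi_\nu(Z_{lj})$ the *activity* of microbe $l$.

Take five disjoint folds of sizes $m,m,2m,2m,4m$. Step $i$ uses fold $i$.

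1. Fit the Lasso to each auxiliary metabolite with penalty $C\sqrt{L/m}$. Keep the $s$ entries of largest magnitude and multiply by $\sqrt m$ to get $\check{\boldsymbol\theta}_j$.
2. Compute the scores of all $p$ microbes. Let $S_1$ contain the $k$ microbes with the largest $\sum_j(Z_{lj}-\check\theta_{lj})^2$. From now on, $\mathcal P=S_1^c$.
3. Remove $S_1$ and compute the scores. Let $U$ contain the $N\wedge|\mathcal P|$ microbes with the largest $\widehat q_l(1)$, and let $\widehat c=\min_{l\in U}\widehat q_l(1)$. For $l\in\mathcal P\setminus U$, let $\nu_l$ be the smallest $\nu\in\mathcal G$ with $\widehat q_l(\nu)\le\nu^2(\widehat c+C_1\delta)$, where $C_1$ is a large constant. The value $\nu=1$ always qualifies. For $l\in U$, let $\nu_l=\omega$.
4. Remove $S_1$ and compute the scores. Let $S_2$ contain the $k$ microbes in $U$ with the largest $\widehat q_l(\omega)$, and let $S=S_1\cup S_2$. For $l\notin S$, set $\widehat\beta_l^{(j)}=g_{\nu_l}(Z_{lj})/\sqrt m$.
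5. For each $j$, obtain $\widehat{\boldsymbol\beta}_S^{(j)}$ by least squares of $\mathbf y^{(j)}-\mathbf X_{S^c}\widehat{\boldsymbol\beta}^{(j)}_{S^c}$ on $\mathbf X_S$.

Call the resulting matrix $\widehat{\mathbf B}$. It is computable in polynomial time and uses at most half of the subjects.

**Theorem 2.1.** *Under Assumptions A–D, there is an event $\mathcal E$ of probability at least $1-C/p$ such that, for every fixed $\boldsymbol\alpha\in\mathbb R^J$,*

$$\mathbb E\Big[\|\widehat{\mathbf B}\boldsymbol\alpha-\mathbf B\boldsymbol\alpha\|^2\,I(\mathcal E)\Big]\le C\sigma^2J\|\boldsymbol\alpha\|^2\,\mathcal R.$$

The next theorem shows that neither another estimator nor another normalized design improves this rate.

**Theorem 2.2.** *Suppose that A and B hold, $h=0$, and $\boldsymbol\alpha=\rho J^{-1/2}\mathbf 1$ is known, with $0<\rho\le1$. Let $\mathbf X$ be any fixed or random design whose columns all have squared norm at most $Dn$ with probability at least $1/2$. Then*

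$$\inf_{\widetilde{\boldsymbol\beta}}\sup_{\mathbf B}\ \mathbb P\Big(\|\widetilde{\boldsymbol\beta}-\boldsymbol\beta^{(0)}\|^2\ge c\,\sigma^2J\rho^2\,r\Big)\ge c$$

*in each of the following cases. The infimum is over all estimators based on the $J+1$ metabolites.*

*(i) $p\ge2n$, $J\ge C(n/s)^2$, and $r$ is the last term of (2).*

*(ii) $p\ge n^{1+\gamma}$ for a fixed $\gamma>0$, $n\ge C$, and $r=\mathcal R$.*

For the average, $J\|\boldsymbol\alpha\|^2=1$. Under A–D and $p\ge n^{1+\gamma}$, the minimax rate is therefore $\sigma^2\mathcal R$. With $J^*=(n/s)^2\log p\,(\log\log p)^2$, it has three phases.

| Number of auxiliary metabolites | Order of $\mathcal R$ |
|---|---|
| $J\le\log p$ | $s\log p/(nJ)$ |
| $\log p\le J\le J^*$ | $(s/n)\sqrt{\log p/J}$ |
| $J\ge J^*$ | $(s/n)^2/\log(Js^2/n^2)$ |

**Remark 2.2.** The floor has a simple explanation. A sparse vector is determined by its image under $\mathbf X$, but an average of many sparse vectors is not. Moving the average along the null space of $\mathbf X$ leaves the mean of the averaged outcome unchanged. The move is visible only in the shape of the distribution of outcomes across metabolites, and recovering that shape is a Gaussian deconvolution problem. When $p\le n/2$ there is no null space, and least squares has error $O_p(\sigma^2p/(nJ))$.

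### 2.3 The SiFT Inference

Fix a microbe $l$ and let $\widehat{\boldsymbol\beta}=\widehat{\mathbf B}\boldsymbol\alpha$. On the $n'\ge n/2$ unused subjects, regress $\sum_j\alpha_jy_i^{(j)}-\mathbf x_i^\top\widehat{\boldsymbol\beta}$ on $\mathbf x_i^\top\boldsymbol\Omega\mathbf e_l/\Omega_{ll}$ without an intercept. Add the slope to $\widehat\beta_l$ to get $\widehat\beta_{l,\rm de}$, and let $\widehat{\rm se}$ be the usual standard error of the slope.

**Theorem 2.3.** *Suppose that A–D hold, $h=0$, and $\boldsymbol\alpha\ne\mathbf 0$ is known. Let $v=\sigma^2\|\boldsymbol\alpha\|^2(1+J\mathcal R)/n$.*

*(i) The ratio $(\widehat\beta_{l,\rm de}-\beta_l^{(0)})/\widehat{\rm se}$ has exactly the $t_{n'-1}$ distribution, and $\widehat{\rm se}^{\,2}=O_p(v)$.*

*(ii) If also $s\ge2$, $p\ge n^{1+\gamma}$ and $\boldsymbol\alpha=\rho J^{-1/2}\mathbf 1$ with $\rho\le1$, then $v$ is the minimax rate for $\beta_l^{(0)}$.*

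For the average, the effective sample size $\sigma^2/v$ is of order $nJ$ when $J\le(n/s)^2/\log p$. In this range, each metabolite is worth a new cohort. For every $J$, however, it is at most $n^3\log(e+J)/s^2$.

### 2.4 Unknown weights and the size of the auxiliary set

We return to the full model (1). Suppose that $\boldsymbol\alpha$ lies in a known subspace $\mathcal V\subseteq\mathbb R^J$ of dimension $d$. CoMMiT corresponds to $\mathcal V=\mathbb R^J$. A smaller $d$ describes, for example, one weight for each metabolic pathway.

Let $\mathcal W=\widehat{\mathbf B}\mathcal V$, and take two further folds of size $\lfloor n/4\rfloor$. On the first, project out $\mathbf X\mathcal W$ and fit the target by least squares over the $\ell_1$ ball of radius $h$, giving $\widehat{\mathbf w}$. On the second, fit $\mathbf y^{(0)}-\mathbf X\widehat{\mathbf w}$ by least squares over $\mathcal W$. The estimator is the sum of the two fits.

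**Theorem 2.4.** *Suppose that A–D hold, $p\ge n^{1+\gamma}$, $\mathbf 1\in\mathcal V$, $d\le n/8$, $0<\rho\le1$, and $h\le\sigma\sqrt{n/\log p}$ is known. Over model (1) with unknown $\boldsymbol\alpha\in\mathcal V$, $\|\boldsymbol\alpha\|\le\rho$, the minimax rate for $\boldsymbol\beta^{(0)}$ is*

$$\sigma^2J\rho^2\,\mathcal R+\frac{\sigma^2d}{n}+\Big(h^2\wedge h\sigma\sqrt{\frac{\log p}{n}}\Big).$$

*The estimator above attains it.*

**Remark 2.3.** Take $d=J$ and $\rho=\sigma=1$. The cost of $J$ auxiliary metabolites is then

$$\frac{s\log p+s\sqrt{J\log p}+J}{n}+\frac{Js^2}{n^2\log(e+Js^2/n^2)},$$

in place of $Js\log p/n$. This is the quantity to balance against the decrease in $h$ when the auxiliary set is enlarged.

The cost of learning the weights can hide the floor. For $d=J$, $\rho^2=1/J$ and $h=0$, the floor can be the leading term only if $s$ exceeds about $n^{3/4}$. It leads, for example, when $s=n^{0.9}$, $J=n^{1/2}$ and $p=n^2$.

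## 3 Comparison with External Cohorts

Suppose now that each of the $J+1$ metabolites is measured on its own independent cohort of $n$ subjects.

**Theorem 3.1.** *Suppose that A–D hold in every cohort and that $\boldsymbol\beta^{(0)}=J^{-1}\sum_{j=1}^J\boldsymbol\beta^{(j)}$.*

*(i) The vector $\boldsymbol\beta^{(0)}$ can be estimated with squared error $O_p\{\sigma^2s\log(pJ)/(n\sqrt J)\}$, and any one coefficient with squared error $O_p\{\sigma^2/(nJ)\}$.*

*(ii) If $p\ge n^{1+\gamma}$ and $J\le J^*$, every estimator of $\boldsymbol\beta^{(0)}$ has squared error at least $c\sigma^2\mathcal R$ with probability at least $c$ for some $\mathbf B$.*

By (ii) and Theorem 2.1, recruiting $nJ$ additional subjects improves the minimax estimation error by at most a constant factor when $J\le J^*$. Beyond $J^*$ the comparison changes. Consider a target error of $\epsilon\sigma^2(s/n)^2$ with $\epsilon$ small. External cohorts reach it with $J$ of order $(n/s)^2\epsilon^{-2}$, up to logarithms and provided that D holds. By Theorem 2.2(ii), one cohort needs $J\ge(n/s)^2e^{c/\epsilon}$.

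## 4 Discussions

In our model, metabolites can replace subjects until $J$ is of order $(n/s)^2$, up to logarithms. The remark of Li et al. (2025) that one cohort cannot produce faster rates is thus too pessimistic when the errors are not strongly correlated. Their concern is justified beyond this point, where the number of subjects becomes the main constraint.

Our upper bounds use Gaussian data and known values of $s$, $\boldsymbol\Sigma$ and the error covariance. They do not cover strong latent factors in the errors. Centered log-ratio covariates have a singular covariance and do not satisfy C as they stand. We have not tried to reduce the exponent in D or the number of folds, and SiFT is not tuned for small studies. Attaining the rate (2) with an unknown $\boldsymbol\Sigma$ remains open.

## Supplementary Material

### S1 Proof of Theorem 2.1

We work in the rescaled model. Rescaling the covariates changes squared errors by at most a factor $\kappa$ and replaces $\kappa$ by $\kappa^2$.

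"With high probability" means with probability at least $1-C/p$. Apart from the Lasso bound, each such statement is a union of at most $Ce^{2L}$ deviation bounds, each failing with probability at most $Ce^{-4L}$. We use the Gaussian Poincaré inequality and the Hoeffding and Bernstein inequalities (Vershynin, 2018). We also use Gaussian concentration in this form: a nonnegative 1-Lipschitz function of a standard Gaussian vector is within $C\sqrt L$ of its root mean square, except with probability $e^{-4L}$.

Let $\eta=L/J+\sqrt{L/J}$ and $\mu=C_0L\sqrt{s/n}$ for a large constant $C_0$. Assumption D and the definitions give

$$1\le\omega^2\le L,\quad \mu\le C_0L^{-4},\quad \omega^2\mu^3\le\frac{Cs}{nL}\le C\delta,\quad J\delta^2\ge1,\quad J\delta\ge1,\quad\delta\le3L. \tag{4}$$

Moreover, $s\delta/n\le C\mathcal R$. This is clear if $J\le p^4$, since then $L\le5\log p$. If $J>p^4\ge n^4$, then $\eta\le C/(J^{1/4}\log J)\le Cs/(n\omega^2)$. It therefore suffices to prove the bound $CJs\delta/m$ for $\|\boldsymbol\alpha\|=1$.

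**The pilot.** Theorem 1 of Raskutti et al. (2010) states the following. If $\mathbf X$ has $m$ independent $N(\mathbf 0,\boldsymbol\Sigma)$ rows, for any covariance $\boldsymbol\Sigma$, then with probability at least $1-Ce^{-cm}$,

$$\frac{\|\mathbf X\mathbf v\|}{\sqrt m}\ge\frac14\|\boldsymbol\Sigma^{1/2}\mathbf v\|-9\sqrt{\frac{\max_l\Sigma_{ll}\,\log p}{m}}\,\|\mathbf v\|_1\quad\text{for all }\mathbf v. \tag{5}$$

Under D this implies the restricted eigenvalue condition. With high probability, the penalty is at least $2\|\mathbf X^\top\boldsymbol\varepsilon^{(j)}\|_\infty/m$ for all $j$. On these events the squared Lasso errors are at most $CsL/m$ (Bickel et al., 2009). Keeping the $s$ largest entries at most doubles the error. Hence all $\boldsymbol\Delta_j=\boldsymbol\theta_j-\check{\boldsymbol\theta}_j$ satisfy

$$\|\boldsymbol\Delta_j\|_0\le2s,\qquad\|\boldsymbol\Delta_j\|^2\le CsL. \tag{6}$$

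When analyzing a fold, we condition on the earlier folds and on their high-probability events.

**The scores.** Consider scores computed with covariates $\mathcal P$, where $\mathcal P$ is the full set on fold 2. Let $\boldsymbol\Sigma'=\boldsymbol\Omega_{\mathcal{PP}}^{-1}$, and restrict $\boldsymbol\Delta_j$ to $\mathcal P$. Since $\Omega_{ll}=1$, the vector $\mathbf z_l$ is standard Gaussian. The matrix $\mathbf X-\mathbf z_l\mathbf e_l^\top$ is independent of it and has $N(\mathbf 0,\boldsymbol\Sigma'-\mathbf e_l\mathbf e_l^\top)$ rows. Therefore

$$Z_{lj}=\theta_{lj}+u_{lj}+\xi_{lj},\qquad u_{lj}=\frac{\mathbf h_l^\top\boldsymbol\Delta_j}{\sqrt m},\qquad \mathbf h_l=(\|\mathbf z_l\|-\sqrt m)\mathbf e_l+\mathbf h_l', \tag{7}$$

where $\mathbf h'_l\sim N(\mathbf 0,\boldsymbol\Sigma'-\mathbf e_l\mathbf e_l^\top)$. The vector $\mathbf h_l$ depends only on the design. Given the design, and for each fixed $l$, the variables $\xi_{l1},\dots,\xi_{lJ}$ are independent $N(0,1)$.

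Apply Gaussian concentration to the two parts of $\mathbf h_l$. For a fixed $\mathbf v$ and a fixed $\mathbf H\succeq0$, except with probability $Ce^{-4L}$,

$$|\mathbf h_l^\top\mathbf v|\le C\sqrt L\|\mathbf v\|,\qquad \Big|\sqrt{\mathbf h_l^\top\mathbf H\mathbf h_l}-\sqrt{\operatorname{tr}(\boldsymbol\Sigma'\mathbf H)}\Big|\le C\sqrt{L\|\mathbf H\|}. \tag{8}$$

The second bound uses $\mathbb E\,\mathbf h_l'^\top\mathbf H\mathbf h_l'=\operatorname{tr}(\boldsymbol\Sigma'\mathbf H)-H_{ll}$ and $H_{ll}\le\|\mathbf H\|$. By (6) and (8), $\max_{l,j}|u_{lj}|\le\mu$ with high probability on each of folds 2, 3 and 4.

**Lemma S1.** *Let $\mathbf M=J^{-1}\sum_j\boldsymbol\Delta_j\boldsymbol\Delta_j^\top$, and let $\mathbf H$ be its restriction to $\mathcal P=S_1^c$. Put $F=(s/n+\delta)/L$. With high probability,*

$$\frac{L\|\mathbf H\|+L\sqrt{s\|\mathbf H\|}}{m}+\omega^2\mu^4\le CF.$$

*Proof.* On fold 2, let $R_l^2=J^{-1}\sum_j(\Delta_{lj}+u_{lj}+\xi_{lj})^2$. Step 2 ranks these quantities. Gaussian concentration gives, for all $l$,

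$$|R_l-\sqrt{1+M_{ll}}|\le\mu+C\sqrt{L/J}.$$

Since $\operatorname{tr}\mathbf M\le CsL$, some $l'\in S_1$ has $M_{l'l'}\le CsL/k\le CL(s/m+\delta)$. For $l\notin S_1$ we have $R_l\le R_{l'}$. Squaring the resulting inequality yields $M_{ll}\le C\lambda$, where $\lambda=\mu+L\delta$.

For a unit vector $\mathbf v$ supported on $\mathcal P$, sparsity gives $(\mathbf v^\top\boldsymbol\Delta_j)^2\le2s\sum_lv_l^2\Delta_{lj}^2$. Averaging over $j$ shows that $\|\mathbf H\|\le Cs\lambda$. The first term in the lemma is thus at most $C(sL/n)(\lambda+\sqrt\lambda)$. By D and (4),

$$\frac{sL}{n}(\mu+\sqrt\mu)+\omega^2\mu^4\le\frac{Cs}{nL},\qquad \frac{sL^2\delta}{n}\le\frac\delta L,\qquad \frac{sL}{n}\sqrt{L\delta}\le\frac{s}{nL}+\frac{sL^4}{n}\delta\le F.\qquad\square$$

Note that $F\le2\delta$. Define

$$q_l(\nu)=\frac1J\sum_j\psi(\nu\theta_{lj}),\qquad \pi_l=\frac1J\sum_jI(\theta_{lj}\ne0),\qquad c_0=\frac{\operatorname{tr}(\boldsymbol\Sigma'\mathbf H)}{6m}.$$

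Then $q_l(\nu)\le2\pi_l$ and $\sum_l\pi_l\le s$. Let $\bar q_l(\nu)$ be the mean of $\widehat q_l(\nu)$ given the design. The next lemma shows that, once $S_1$ is removed, interference raises all activities by nearly the same amount.

**Lemma S2.** *With high probability, the following hold for all $l\in\mathcal P$. On folds 3 and 4, for $\nu\in\mathcal G\cup\{\omega\}$,*

$$|\bar q_l(\nu)-\nu^2c_0-q_l(\nu)|\le\tfrac14q_l(\nu)+C\nu^2F. \tag{9}$$

*On fold 3, for $\nu\in\mathcal G$,*

$$|\widehat q_l(\nu)-\nu^2c_0-q_l(\nu)|\le\tfrac12q_l(\nu)+C_2\nu^2\delta. \tag{10}$$

*Proof.* From $\psi(t)=\int_0^1(1-\cos tv)\,dv$ we get $\psi'^2\le C\psi$ and $|\psi''-1/3|\le\psi$. Taylor's theorem then gives

$$|\psi(a+b)-\psi(a)-\psi'(a)b-b^2/6|\le Cb^2\{\psi(a)+b^2\}.$$

Take $a=\nu\theta_{lj}$ and $b=\nu u_{lj}$, and average over $j$. By (3), the average of $\psi(a+b)$ is $\bar q_l(\nu)$. There are three terms to bound.

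The linear term is $\nu\mathbf h_l^\top\mathbf v/\sqrt m$, where $\mathbf v=J^{-1}\sum_j\psi'(\nu\theta_{lj})\boldsymbol\Delta_j$ satisfies $\|\mathbf v\|^2\le C\|\mathbf H\|q_l(\nu)$. By (8), its absolute value is at most $q_l(\nu)/8+C\nu^2L\|\mathbf H\|/m$.

The quadratic term is $\nu^2\mathbf h_l^\top\mathbf H\mathbf h_l/(6m)$. By (8) and $\operatorname{tr}(\boldsymbol\Sigma'\mathbf H)\le CsL$, it differs from $\nu^2c_0$ by at most $C\nu^2(L\|\mathbf H\|+L\sqrt{s\|\mathbf H\|})/m$.

The remainder is at most $C\omega^2\mu^2q_l(\nu)+C\nu^2\omega^2\mu^4$, and $C\omega^2\mu^2\le1/8$ for large $n$. Lemma S1 now proves (9).

For $\nu\le1$ we have $|\chi'_\nu(z)|\le2\nu(\nu|z|\wedge1)$. Hence

$$|\chi_\nu(Z_{lj})-\chi_\nu(\theta_{lj}+u_{lj})|\le C\nu\sqrt{\psi(\nu\theta_{lj})}\,|\xi_{lj}|+C\nu^2(1+\xi_{lj}^2).$$

Split the difference on the left into two functions of $\xi_{lj}$, each dominated by one term on the right, and center them. Hoeffding's inequality for the first and Bernstein's for the second give

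$$|\widehat q_l(\nu)-\bar q_l(\nu)|\le C\nu\sqrt{q_l(\nu)L/J}+C\nu^2\eta\le\tfrac14q_l(\nu)+C\nu^2\eta.$$

Together with (9), this proves (10). $\square$

Let $\mathcal E$ be the intersection of all the events above. It depends only on folds 1–3 and the design of fold 4. We now condition on these and assume that $\mathcal E$ holds.

**Bias and variance of the filter.** Let $a_l=\sum_j\alpha_j^2I(\theta_{lj}\ne0)$, so that $\sum_la_l\le s$. On fold 4, let $T_l(\nu)=\sum_j\alpha_j\{g_\nu(Z_{lj})-\theta_{lj}\}$. By (3), omitting subscripts,

$$\mathbb Eg_\nu(Z)-\theta=\Big(u-\frac{\sin\nu u}{\nu}\Big)+\frac{\sin\nu u-\sin\nu(\theta+u)}{\nu}.$$

The first term is at most $\nu^2\mu^3$ in absolute value. The second is at most $C\sqrt{\psi(\nu\theta)}/\nu$ and vanishes when $\theta=0$. By the Cauchy–Schwarz inequality,

$$\{\mathbb ET_l(\nu)\}^2\le CJa_l\,q_l(\nu)/\nu^2+CJ\nu^4\mu^6. \tag{11}$$

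For $\nu\le1$ we have $|g'_\nu(z)|\le3\wedge\nu^2(1+z^2)$. Use the Poincaré inequality for $\nu\le1$, and the boundedness of the sine for $\nu=\omega$. This gives

$$\operatorname{Var}T_l(\nu)\le C(a_l+\nu^4)\quad(\nu\le1),\qquad \operatorname{Var}T_l(\omega)\le Ce^{\omega^2}/\omega^2. \tag{12}$$

**Microbes in $\mathcal P\setminus U$.** If this set is nonempty, then $|U|=N\ge s/\delta$. The minimum $\widehat c$ is at most the average of $\widehat q_l(1)$ over $U$. So (10) gives

$$-C_2\delta\le\widehat c-c_0\le(C_2+3)\delta.$$

Take $C_1\ge2C_2+3$. By (10) and $q_l\le2\pi_l$, every $\nu\in\mathcal G$ with $\nu^2\delta\ge\pi_l$ qualifies in Step 3. Conversely, (10) bounds $q_l(\nu)$ at every qualifying $\nu$. Therefore

$$\nu_l^2\le4\pi_l/\delta+(pJ)^{-2},\qquad q_l(\nu_l)\le C\nu_l^2\delta.$$

In particular, $\sum_{l\in\mathcal P\setminus U}\nu_l^2\le Cs/\delta$. Combining this with (4), (11) and (12),

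$$\sum_{l\in\mathcal P\setminus U}\mathbb ET_l(\nu_l)^2\le C\sum_{l\in\mathcal P\setminus U}\big(J\delta a_l+J\delta^2\nu_l^2\big)\le CJs\delta. \tag{13}$$

**Microbes in $U\setminus S_2$.** This set is empty unless $N>m$. In that case $k=m$ and $J^{-1/2}\le\delta<s/m$. With $x=s\sqrt J/n$, it follows that

$$x\ge c,\qquad \omega^2F\le Cs/n,\qquad |U|\le2s/\delta\le2n\omega^2.$$

Let $\zeta_l=\widehat q_l(\omega)-\bar q_l(\omega)$. Since $|1-\chi_\omega|\le e^{\omega^2/2}$ and $e^{\omega^2}=e+x$,

$$\mathbb E|\zeta_l|\le\frac{e^{\omega^2/2}}{\sqrt J}=\frac sn\,\frac{\sqrt{e+x}}{x}\le\frac{Cs}{n\omega^2}.$$

If $l\in U\setminus S_2$, then $\widehat q_l(\omega)$ is at most the average activity over $S_2$. The common term $\omega^2c_0$ in (9) cancels, leaving

$$q_l(\omega)\le C\Big(\frac sn+|\zeta_l|+\frac1m\sum_{l'\in U}|\zeta_{l'}|\Big).$$

Taking expectations, $q_l(\omega)\,\mathbb P(l\notin S_2)\le Cs/n$ for each $l\in U$. Also,

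$$\mathbb E\{T_l(\omega)^2I(l\notin S_2)\}\le2\{\mathbb ET_l(\omega)\}^2\,\mathbb P(l\notin S_2)+2\operatorname{Var}T_l(\omega).$$

Hence, by (11) and (12),

$$\mathbb E\sum_{l\in U\setminus S_2}T_l(\omega)^2\le\frac{CJs^2}{n\omega^2}+CJ|U|\omega^4\mu^6+Cn(e+x)\le CJs\delta. \tag{14}$$

For the second term we used $|U|\le2s/\delta$ and (4). For the third we used $n(e+x)\le Cnx^2/\omega^2=CJs^2/(n\omega^2)$.

**Microbes in $S$.** Let $\mathbf d=(\mathbf B\boldsymbol\alpha-\widehat{\mathbf B}\boldsymbol\alpha)_{S^c}$. By (13) and (14), $\mathbb E\|\mathbf d\|^2\le CJs\delta/m$.

Now condition on folds 1–4. Write $\mathbf x_{S^c}^\top\mathbf d=\mathbf x_S^\top\mathbf b+\varepsilon'$, where $\varepsilon'$ is Gaussian and independent of $\mathbf x_S$. Then $\|\mathbf b\|^2+\operatorname{Var}\varepsilon'\le C\|\mathbf d\|^2$. By linearity, $(\widehat{\mathbf B}\boldsymbol\alpha)_S$ is the least squares estimator in a Gaussian regression with coefficient $(\mathbf B\boldsymbol\alpha)_S+\mathbf b$ and error variance $1+\operatorname{Var}\varepsilon'$. Its mean squared error about $(\mathbf B\boldsymbol\alpha)_S$ is

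$$\|\mathbf b\|^2+\frac{(1+\operatorname{Var}\varepsilon')\operatorname{tr}(\boldsymbol\Sigma_{SS}^{-1})}{4m-2k-1}\le C\|\mathbf d\|^2+\frac{Ck}{m}.$$

Finally, $k\le s/\delta+1\le2Js\delta$ by (4). This proves the theorem. $\square$

### S2 Proof of Theorem 2.2

**Reduction.** Suppose that we observe only the auxiliary metabolites, with error variance $\sigma^2/2$. Append their $\boldsymbol\alpha$-combination as a further outcome. Since $\|\boldsymbol\alpha\|\le1$, the resulting error covariance is at most $\sigma^2\mathbf I_{J+1}$. Adding Gaussian noise then reproduces the original data. It suffices to treat this more informative experiment.

We construct priors that do not depend on $\mathbf X$, so we may condition on a design that satisfies the column bound. In this section, put $\mathbf A=\mathbf X/\sqrt{Dn}$ and $\boldsymbol\theta_j=\sqrt{2Dn}\,\boldsymbol\beta^{(j)}/\sigma$. After rescaling, the data are

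$$\mathbf y_j\sim N(\mathbf A\boldsymbol\theta_j,\mathbf I_n),\quad j=1,\dots,J,$$

and the columns of $\mathbf A$ satisfy $\|\mathbf a_l\|\le1$. We must show that every estimator of $\bar{\boldsymbol\theta}=J^{-1}\sum_j\boldsymbol\theta_j$ has squared error at least $cnr$ with probability at least $c$. Let $x=s\sqrt J/n$.

**Part (i): the prior.** Let $K=\lceil\log(e+x^2)\rceil$ and $R=\sqrt K/e$. Bernstein's polynomial inequality states that $|P'(0)|\le(K/R)\sup_{[-R,R]}|P|$ for polynomials $P$ of degree at most $K$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\tau$ on $[-R,R]$, with total variation $\|\tau\|\le1$, such that $\int P\,d\tau=(R/K)P'(0)$ for all such $P$. Its moments $\tau_i=\int t^i\,d\tau$ satisfy

$$\tau_1=\frac1{e\sqrt K},\qquad\tau_0=\tau_2=\dots=\tau_K=0,\qquad\sum_{i>K}\frac{\tau_i^2}{i!}\le\sum_{i>K}\Big(\frac{eR^2}{i}\Big)^i\le e^{-K}. \tag{15}$$

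Use only the first $2n$ columns of $\mathbf A$. For $\mathbf v\in[-1,1]^{2n}$, define

$$P_{\mathbf v}=\Big(1-\frac{\|\tau\|}{2}\Big)\delta_{\mathbf 0}+\frac1{4n}\sum_{l=1}^{2n}\iota_l\big(|\tau|+v_l\tau\big),$$

where $\delta_{\mathbf 0}$ is a point mass and $\iota_l$ is the push-forward under $t\mapsto t\mathbf e_l$. This is a probability measure on 1-sparse vectors.

Draw the $v_l$ independently with density $\cos^2(\pi v/2)$ on $[-1,1]$. Given $\mathbf v$, let each $\boldsymbol\theta_j$ be an independent sum of $s$ independent draws from $P_{\mathbf v}$. Every $\boldsymbol\theta_j$ is $s$-sparse.

**Part (i): information in null directions.** Let $\varphi$ be the $N(\mathbf 0,\mathbf I_n)$ density. Let $H_{\mathbf v}$ be the law of $\mathbf A$ times a sum of $s-1$ draws from $P_{\mathbf v}$. The density $f_{\mathbf v}$ of $\mathbf y_j$ satisfies $f_{\mathbf v}\ge\frac12\varphi*H_{\mathbf v}$. Its derivative in a direction $\mathbf u$ is $s\,G_{\mathbf u}*H_{\mathbf v}$, where

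$$G_{\mathbf u}(\mathbf y)=\frac1{4n}\sum_lu_l\int\varphi(\mathbf y-t\mathbf a_l)\,\tau(dt).$$

By the Cauchy–Schwarz inequality,

$$(G_{\mathbf u}*H_{\mathbf v})^2\le\{(G_{\mathbf u}^2/\varphi)*H_{\mathbf v}\}\,(\varphi*H_{\mathbf v}).$$

Also, $\int\varphi(\mathbf y-\mathbf a)\varphi(\mathbf y-\mathbf b)/\varphi(\mathbf y)\,d\mathbf y=e^{\mathbf a^\top\mathbf b}$. The Fisher information of one metabolite in direction $\mathbf u$ therefore satisfies

$$\mathcal I_{\mathbf u}(\mathbf v)\le2s^2\int\frac{G_{\mathbf u}^2}{\varphi}=\frac{s^2}{8n^2}\sum_{i\ge0}\frac{\tau_i^2}{i!}\,\mathbf u^\top(\mathbf A^\top\mathbf A)^{\circ i}\mathbf u, \tag{16}$$

where $\circ i$ denotes the entrywise power.

Choose orthonormal vectors $\mathbf u_1,\dots,\mathbf u_n$ in the null space of the $n\times2n$ matrix $\mathbf A$. For these vectors, the term $i=1$ in (16) vanishes. The other terms with $i\le K$ vanish by (15). Each $(\mathbf A^\top\mathbf A)^{\circ i}$ is positive semidefinite by the Schur product theorem and has trace at most $2n$. Hence

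$$J\sum_{b=1}^n\mathcal I_{\mathbf u_b}(\mathbf v)\le\frac{Js^2}{4n}e^{-K}=\frac{nx^2}{4}e^{-K}\le\frac n4.$$

**Part (i): the risk.** The prior of $\mathbf v$ has Fisher information $\pi^2\mathbf I$. The van Trees inequality (Gill and Levit, 1995) gives, for any estimator $\widetilde{\mathbf v}$ and unit vector $\mathbf u$,

$$\mathbb E\{\mathbf u^\top(\widetilde{\mathbf v}-\mathbf v)\}^2\ge\big(\pi^2+J\,\mathbb E\mathcal I_{\mathbf u}\big)^{-1}.$$

Sum over $\mathbf u_1,\dots,\mathbf u_n$ and use Jensen's inequality to get $\mathbb E\|\widetilde{\mathbf v}-\mathbf v\|^2\ge n/11$. Projecting $\widetilde{\mathbf v}$ onto the cube cannot increase the loss, and makes it at most $8n$. So every estimator has $\|\widetilde{\mathbf v}-\mathbf v\|^2\ge n/22$ with probability at least $1/176$.

Now $\mathbb E(\bar{\boldsymbol\theta}\mid\mathbf v)$ equals a known vector plus $s\tau_1\mathbf v/(4n)$. Every estimator of it thus has squared error at least $cs^2/(nK)$ with probability at least $1/176$. Finally,

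$$\mathbb E\|\bar{\boldsymbol\theta}-\mathbb E(\bar{\boldsymbol\theta}\mid\mathbf v)\|^2\le\frac{sR^2}{J}\le\frac{K^2}{x^2}\cdot\frac{s^2}{nK},$$

because $s\le n$. If $x\ge x_0$ for a large constant $x_0$, Markov's inequality transfers the lower bound to $\bar{\boldsymbol\theta}$. This proves (i).

**Part (ii).** Let $\ell=\log p$, so that $\ell\ge x_0$ for large $n$. If $x>\ell$, the last term of (2) dominates the others up to a constant, and (i) applies. If $x<x_0$, the last term is at most a constant times the second. In view of (i), it remains to prove the lower bound $cs(\ell/J+\sqrt{\ell/J})$ when $x\le\ell$.

Let $N_0=\lceil\sqrt{J/\ell}\rceil$ and $t^2=c_1\max(1,\ell/J)$, where $c_1\le1$ is small. Form $s$ groups, each with $N_0$ disjoint blocks of $p_0=\lfloor p/(sN_0)\rfloor$ coordinates. Since $sN_0\le2n\sqrt\ell$ and $p\ge n^{1+\gamma}$, we have $\log p_0\ge c\ell$.

Mark one coordinate uniformly at random in each block. Independently for each $j$ and each group, choose nothing with probability $1/2$, and otherwise choose one of its blocks uniformly. Set $\theta_{lj}=t$ at the marked coordinates of the chosen blocks, and $\theta_{lj}=0$ elsewhere.

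Fix a block $b$ with mark $l_b$. Reveal the other marks and, for each $j$, which of the other blocks were chosen. This information is independent of $l_b$. After subtracting the revealed signal, the $\mathbf y_j$ are independent given $l_b$. Each has law $N(\mathbf 0,\mathbf I)$ or

$$(1-\epsilon)N(\mathbf 0,\mathbf I)+\epsilon N(t\mathbf a_{l_b},\mathbf I),\qquad\epsilon=1/(N_0+1).$$

By convexity and the $\chi^2$ bound, their joint Kullback–Leibler divergence from pure noise is at most

$$J\min\{t^2/2,\ \epsilon^2(e^{t^2}-1)\}\le2c_1\ell.$$

For small $c_1$ and large $n$, Fano's inequality shows that any guess of $l_b$ is wrong with probability at least $23/24$.

The number $n_b$ of metabolites choosing $b$ is binomial with mean $J/(2N_0)\ge1/2$. By the Paley–Zygmund inequality, $n_b\ge J/(4N_0)$ with probability at least $1/12$. On block $b$, $\bar{\boldsymbol\theta}$ equals $(tn_b/J)\mathbf e_{l_b}$. Given an estimator, guess $l_b$ by its largest coordinate in the block. A wrong guess forces squared error at least $(tn_b/J)^2/2$ on the block.

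Each block thus contributes at least $t^2/(32N_0^2)$ with probability at least $1/24$. With probability at least $1/48$, at least a fraction $1/48$ of the $sN_0$ blocks do so. The total error is then at least $cst^2/N_0\ge cs(\ell/J+\sqrt{\ell/J})$. $\square$

### S3 Proof of Theorem 2.3

(i) Let $z=\mathbf x^\top\boldsymbol\Omega\mathbf e_l/\Omega_{ll}$. The vector $\mathbf x-z\mathbf e_l$ is independent of $z$. Given $\widehat{\boldsymbol\beta}$, the response in the final regression is therefore $z(\beta_l^{(0)}-\widehat\beta_l)$ plus independent centered Gaussian noise. This gives the exact $t$ distribution. The noise variance is at most $\sigma^2\|\boldsymbol\alpha\|^2+\kappa\|\widehat{\boldsymbol\beta}-\boldsymbol\beta^{(0)}\|^2$, so Theorem 2.1 gives $\widehat{\rm se}^{\,2}=O_p(v)$.

(ii) Use the reduction in S2. Give the rows of $\mathbf B$ other than $l$ the prior from S2 for $(n-1,p-1,s-1)$, whose rate is of order $\mathcal R$. Let $\bar{\boldsymbol\beta}$ be the average of the columns of this submatrix $\mathbf B_{-l}$. Independently, let row $l$ be a vector $\mathbf b$ that is uniform on $[-\Lambda,\Lambda]^J$. Since $\beta_l^{(0)}=\rho\sqrt J\,\bar b$, we need the lower bound $c\sigma^2(1/J+\mathcal R)/n$ for the mean $\bar b$.

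Condition on the column $\mathbf X_l$, which satisfies $\|\mathbf X_l\|^2\le2\kappa n$ with probability at least $1/2$. Rotate the subjects so that this column is supported on the first row. The other $n-1$ rows form a sample $\mathcal D$ from the model without microbe $l$, with design covariance $\boldsymbol\Sigma'=\operatorname{Cov}(\mathbf x_{-l}\mid x_l)$. The first row has outcomes

$$\mathbf y_*=\|\mathbf X_l\|\mathbf b+\mathbf B_{-l}^\top\mathbf x_*+\boldsymbol\varepsilon_*,$$

where $\mathbf x_*$ is Gaussian with covariance $\boldsymbol\Sigma'$ and independent of $(\mathcal D,\mathbf B)$.

An estimator $\widetilde b$ gives a predictor $\widetilde T=\bar y_*-\|\mathbf X_l\|\widetilde b$ of $T=\mathbf x_*^\top\bar{\boldsymbol\beta}+\bar\varepsilon_*$, and $|\widetilde T-T|=\|\mathbf X_l\||\widetilde b-\bar b|$. As $\Lambda\to\infty$, $\mathbf y_*$ becomes independent of $(\mathbf B_{-l},\mathbf x_*,\boldsymbol\varepsilon_*,\mathcal D)$ in total variation. So we may treat $\widetilde T$ as a randomized function of $(\mathbf x_*,\mathcal D)$.

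Draw $\bar{\boldsymbol\beta}'$ from the posterior given $\mathcal D$, let $\bar\varepsilon_*'$ be an independent copy of $\bar\varepsilon_*$, and put $T'=\mathbf x_*^\top\bar{\boldsymbol\beta}'+\bar\varepsilon'_*$. Then $\widetilde T-T$ and $\widetilde T-T'$ have the same law. Since $\bar{\boldsymbol\beta}'$ is itself an estimator, S2 gives $\|\bar{\boldsymbol\beta}-\bar{\boldsymbol\beta}'\|^2\ge c\sigma^2\mathcal R$ with probability at least $c$. Given these two vectors, $T-T'$ is Gaussian with variance at least $\|\bar{\boldsymbol\beta}-\bar{\boldsymbol\beta}'\|^2/\kappa+\sigma^2/J$. Hence $(T-T')^2\ge c\sigma^2(1/J+\mathcal R)$ with probability at least $c$. By the triangle inequality, the same holds for $(\widetilde T-T)^2$ with smaller constants. $\square$

### S4 Proof of Theorem 2.4

*Upper bound.* Condition on $\widehat{\mathbf B}$ and write $\boldsymbol\beta^{(0)}=\widehat{\mathbf B}\boldsymbol\alpha+\mathbf w+\mathbf d$. By Theorem 2.1, $\|\mathbf d\|^2=O_p(\sigma^2J\rho^2\mathcal R)$. Let $\boldsymbol\Pi$ be the projection onto the orthogonal complement of $\mathcal W$ in the $\boldsymbol\Sigma$ inner product. Put $|\mathbf u|=\|\boldsymbol\Sigma^{1/2}\boldsymbol\Pi\mathbf u\|$.

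The matrix $\mathbf X\boldsymbol\Pi$ is independent of the restriction of $\mathbf X$ to $\mathcal W$. Projecting out $\mathbf X\mathcal W$ on the first of the two folds therefore leaves, in orthonormal coordinates, data $\mathbf y'=\mathbf X'(\mathbf w+\mathbf d)+\boldsymbol\varepsilon'$. The matrix $\mathbf X'$ has at least $n/8-1$ independent Gaussian rows with covariance $\boldsymbol\Pi^\top\boldsymbol\Sigma\boldsymbol\Pi\preceq\boldsymbol\Sigma$. Comparing the least squares criterion at $\widehat{\mathbf w}$ and $\mathbf w$ gives

$$\|\mathbf X'(\widehat{\mathbf w}-\mathbf w)\|^2\le4\|\mathbf X'\mathbf d\|^2+8h\|\mathbf X'^\top\boldsymbol\varepsilon'\|_\infty.$$

By (5) and the bound on $h$, $|\widehat{\mathbf w}-\mathbf w|^2=O_p(\|\mathbf d\|^2+h\sigma\sqrt{\log p/n})$. Also, $|\widehat{\mathbf w}-\mathbf w|^2\le4\kappa h^2$.

On the second fold, the component of $\boldsymbol\beta^{(0)}-\widehat{\mathbf w}$ orthogonal to $\mathcal W$ acts as independent Gaussian noise with variance $e_0^2=|\mathbf w-\widehat{\mathbf w}+\mathbf d|^2$. The final conditional mean squared error is thus at most $Ce_0^2+C(\sigma^2+e_0^2)d/n$, as required.

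*Lower bound.* The first term follows from Theorem 2.2.

For the second, choose $d$ coordinates of $\boldsymbol\alpha$ that parametrize $\mathcal V$. Let the corresponding $\boldsymbol\beta^{(j)}$ be large multiples of distinct unit vectors, and let the others be zero. Then $\boldsymbol\beta^{(0)}$ ranges over an arbitrarily large $d$-dimensional ball while the auxiliary law stays fixed. The classical bound $c\sigma^2d/n$ applies.

For the third, suppose that $h>0$, take $\mathbf B=\mathbf 0$, and let $s'=\lceil h/(\sigma\sqrt{\log p/n})\rceil\le n$. Apply the block prior of S2 to $\mathbf w$, with one outcome, sparsity $s'$, and nonzero entries $ch/s'$. These entries are no larger than those allowed in S2, so the same argument gives the bound $ch^2/s'\asymp h^2\wedge h\sigma\sqrt{\log p/n}$. $\square$

### S5 Proof of Theorem 3.1

(i) Take $\sigma=1$. In cohort $j$, compute the truncated Lasso $\check{\boldsymbol\beta}^{(j)}$ of Step 1. Let $\check{\boldsymbol\beta}$ be their average and $\mathbf d=\boldsymbol\beta^{(0)}-\check{\boldsymbol\beta}$. By (6), with high probability each pilot error has bounded Euclidean norm and $\|\mathbf d\|_1\le Cs\sqrt{L/n}$. Using $m$ further subjects from each cohort, form

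$$\widehat{\mathbf d}=\frac1{mJ}\sum_{j=1}^J\sum_{i=1}^m\boldsymbol\Omega\mathbf x_i^{(j)}\big(y_i^{(j)}-\mathbf x_i^{(j)\top}\check{\boldsymbol\beta}^{(j)}\big).$$

Given the pilots, $\widehat d_l$ has mean $d_l$ and is an average of $mJ$ independent variables with bounded sub-exponential norms. So $\check\beta_l+\widehat d_l$ has squared error $O_p(1/(nJ))$.

By Bernstein's inequality, $\|\widehat{\mathbf d}-\mathbf d\|_\infty\le\lambda:=C\sqrt{L/(nJ)}$ with high probability. Soft-threshold $\widehat{\mathbf d}$ at $\lambda$ and add $\check{\boldsymbol\beta}$. The error in coordinate $l$ is at most $|d_l|\wedge2\lambda$. The squared error is therefore at most $2\lambda\|\mathbf d\|_1\le CsL/(n\sqrt J)$.

(ii) For $J\le J^*$, we have $x\le\ell$, and the first two terms of (2) dominate up to a constant. With high probability, all $J+1$ designs satisfy the column bound with $D=2\kappa$. The block prior argument in S2 uses only these column bounds, so it applies to separate designs.

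In place of the reduction in S2, keep the target cohort in the data, with all error variances halved. After the revealed signal is subtracted, the target mean has norm at most $t$. By the chain rule and convexity, it adds at most $t^2/2\le c_1\ell$ to the Kullback–Leibler divergence. The rest of the argument is unchanged. $\square$
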